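\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bell}{\mathrm b}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\vi}{{\bm i}}
\newcommand{\vb}{{\bm b}}

\title{A Sharp Smoothness Threshold for\\ Size-Independent Graph Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of parameters of a permutation equivariant \emph{linear} map on graph data does not grow with the number of nodes $n$. We determine how far this fact extends to \emph{nonlinear} maps.

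Consider invariant and equivariant maps whose $j$-th derivative, in the maximum norm, is at most $R^j(j!)^s$. We show that there is a phase transition at $s=2$. For $s<2$, every such map on graphs or hyper-graphs is uniformly approximated by an equivariant network whose tensor order and number of weights are independent of $n$. No continuity in a graph limit topology and no relation between different sizes is assumed. For $s>2$, constant accuracy requires $2^{\Omega(n^2)}$ weights, and no network of bounded order achieves it at any width or depth. For $1<s<2$ we also find the dependence on the accuracy $\eps$: the double logarithm of the number of weights is $(\log 1/\eps)^{s-1+o(1)}$. The positive result comes from a general principle: below the threshold, symmetry forces the interaction between any $r$ nodes to be of size $O(n^{-r})$.
\end{abstract}

\section{Introduction}

This paper asks which functions of a graph can be approximated by a network whose size does not depend on the number of nodes.

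The data on $n$ nodes is an order-$k$ tensor $A\in\Omega_n=[-1,1]^{n^k}$, with $k=2$ for graphs and $k>2$ for hyper-graphs. For any map $\tau:[m]\to[n]$ define $A^\tau\in\Omega_m$ by
\[
(A^\tau)_{i_1,\ldots,i_k}=A_{\tau(i_1),\ldots,\tau(i_k)} .
\]
This operation renumbers, deletes or duplicates nodes. We read a tuple $\vi\in[n]^t$ as a map $[t]\to[n]$, so $A^\vi$ is the subgraph on $\vi$. A map $f:\Omega_n\to\R^{n^l}$ is \emph{equivariant} if $f(A^\pi)=f(A)^\pi$ for all permutations $\pi$. For $l=0$ it is called \emph{invariant}.

\citet{maron19a} proved that the equivariant linear maps from order $k$ to order $l$ are spanned by the indicators of equality patterns of $k+l$ indices. The number of patterns is the Bell number $\bell(k+l)$, however large $n$ is. By a \emph{network} we mean a composition of such layers with entrywise ReLU activations. Its \emph{order} is the highest tensor order it uses. A layer with $d$ input and $d'$ output channels is counted as having $dd'\bell(k+l)+d'\bell(l)$ weights. Networks are universal for each fixed $n$ \citep{maron19b,keriven}. However, the approximators given by these theorems grow with $n$, so the most attractive property of the linear layers is lost.

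Approximation theory normally controls the size of an approximator through the smoothness of the target. For $s\ge1$ and $R>0$, let $\cG^s_R(n)$ be the set of smooth equivariant maps $f:\Omega_n\to\R^{n^l}$ with
\begin{equation}\label{e:gevrey}
\norm{D^jf}\le R^j\,(j!)^s\qquad\text{everywhere, for all }j\ge0 .
\end{equation}
Here $\norm{D^jf}$ is the norm of a multilinear map, taken with respect to the maximum norm on inputs and outputs. These are the \emph{Gevrey classes}. The case $s=1$ consists of analytic maps. Up to a constant factor, any fixed composition of averaging layers and analytic activations belongs to it, with $R$ independent of $n$. For $s>1$ the class contains bump functions, and a map is no longer determined by its Taylor series. Let $W(n,\eps)$ be the least number such that every $f\in\cG^s_R(n)$ is uniformly within $\eps$ of a network with at most that many weights.

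There is a simple reason to expect that $W$ is huge as soon as $s>1$. Without equivariance, condition~\eqref{e:gevrey} allows independent bumps of constant height around $2^{\Omega(n^2)}$ well separated graphs. The usual gain from symmetry is a factor of the size of the group, and $n!$ is negligible on this scale.

We show that this expectation is wrong for $s<2$ and right for $s>2$. For all $k\ge2$, $l\ge0$ and $R>0$,
\begin{align}
1<s<2:&\qquad \log\log\,\sup_nW(n,\eps)=\big(\log\tfrac1\eps\big)^{s-1+o(1)}\quad\text{as }\eps\to0;\label{e:main1}\\
s>2:&\qquad W(n,\eps)\ge2^{cn^2}\quad\text{for all small $\eps$ and large $n$}.\label{e:main2}
\end{align}
Below the threshold, every target is close to an average over subgraphs of bounded size (theorem~\ref{thm:upper}). Consequently the number of training examples needed to learn it is also independent of $n$. If the targets for different sizes agree under duplication of nodes, then one set of weights serves all sizes (corollary~\ref{cor:sizes}). Above the threshold, the number of weights for graphs is $2^{\Theta(n^2)}$, the same as for targets that are merely Lipschitz. In addition, the order has to be unbounded (theorem~\ref{thm:lower}). We do not decide the endpoint $s=2$.

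The exponent $2$ arises as follows. Symmetry limits the influence of a node only when the graph contains many copies of that node. We create such copies by moving a shrinking set of other nodes towards it in small steps. To keep the Taylor errors polynomially small in $n$, we need about $(\log n)^{s-1}$ steps. Each step shrinks the moving set by a polylogarithmic factor, so about $\log n/\log\log n$ steps are available. This is enough when $s<2$.

\section{Previous work}

The question lies between the approximation theory of invariant networks and the study of smooth functions of many variables.

\paragraph{Approximation by invariant networks.}
Networks of a given order are as expressive as the corresponding Weisfeiler--Leman (WL) test; see \citet{geerts}. For a fixed input size, approximation rates were obtained by \citet{siegel}, and the statistical gain from invariance by \citet{bietti} and \citet{tahmasebi23}. Results that hold across sizes are based on graphons, on sampling, or on expansions shared between sizes \citep{cai22,herbst,yao,levin,tahmasebi26}. In that line of work, regularity on a limit space or compatibility between sizes is a hypothesis. Here we start from derivative bounds at a single size, and stability under sampling is the conclusion. Our approximators have the form of the pooling models of \citet{murphy}.

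On the negative side, \citet{pikhurko} showed that graphs at quadratic edit distance can require WL dimension $\Omega(\log n)$, matching the upper bound of \citet{dahan}. This gives an order lower bound for Lipschitz targets. For smooth targets we need such graphs to be robustly asymmetric as well, in the spirit of \citet{odonnell}. We construct them by a variant of the method of \citet{cfi}.

\paragraph{Smooth functions of many variables.}
Infinite differentiability does not by itself remove the curse of dimensionality \citep{novak}. The failure of polynomial approximation in infinite dimension, and the role of symmetry in restoring it, go back to \citet{nemirovskii} for Hilbert space. Our use of smoothness in the maximum norm was suggested by the work of \citet{hajek} on $c_0$. For bounded polynomials of low degree, the constraints imposed by symmetry have been studied in quantum query complexity \citep{aaronson,bendavid}. In mean-field theory, \citet{chassagneux} expand the sampling error of a functional of a measure, assuming bounds on its derivatives with respect to the measure. Proposition~\ref{prop:meanfield} shows that bounds of this kind are automatic for $s<2$.

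We borrow several standard tools: symmetrization combined with Markov's inequality \citep{minsky,nisan}, the resampling process of \citet{moran} and its genealogy \citep{kingman}, and the majorant method for implicit Gevrey functions \citep{komatsu}.

\section{Smooth invariant and equivariant maps}\label{s:upper}

In this section we prove the upper bound. Fix $1\le s<2$ and $s-1<\theta<1$, and put $q=1/(1-\theta)$. Constants $C,c>0$ depend only on $s,\theta,R,k,l$. We may assume $R\ge1$.

We begin by turning a function of a graph into a function of a set. Let $\cX$ be a compact convex set of diameter at most $1$ in a finite dimensional normed space. Equip $\cX^n$ with the maximum of the norms of its $n$ slots, and take derivatives along its affine hull. We call $F:\cX^n\to\R$ \emph{admissible} if it is symmetric in the slots and satisfies~\eqref{e:gevrey}. No bound below depends on the dimension of $\cX$.

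The example we need is the following. Let $f\in\cG^s_R(n)$ be invariant and fix $A\in\Omega_n$. Let $\cX$ be the simplex of probability vectors on $[n]$, with the norm $\frac12\norm{\cdot}_1$. A point of $\cX$ is a mixture of nodes. Define
\begin{equation}\label{e:lift}
F(x)=f(A[x]),\qquad A[x]_{i_1,\ldots,i_k}=\sum_{a_1,\ldots,a_k}A_{a_1,\ldots,a_k}\,x_{i_1}(a_1)\cdots x_{i_k}(a_k).
\end{equation}
Permuting the slots of $x$ renumbers $A[x]$, so $F$ is symmetric. The map $x\mapsto A[x]$ takes values in $\Omega_n$, and its $j$-th derivative has norm at most $(2k)^j$. By the chain rule (lemma~\ref{lem:comp} in appendix~\ref{a:derivatives}), $F$ is admissible with $R$ replaced by a larger constant. If each $x_i$ is the point mass at $\tau(i)$, then $F(x)=f(A^\tau)$.

\subsection{Bounding the interactions between nodes}

Write $\partial_i$ for the derivative in slot $i$. Suppose $S_1,\ldots,S_r$ are disjoint sets of slots with $i\in S_i$, and $x$ is constant on each $S_i$. Let $u_i\mathbf 1_{S_i}$ be the direction that equals $u_i$ on $S_i$ and zero elsewhere. Permutations within the sets $S_i$ fix both $x$ and $F$, so
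\begin{equation}\label{e:clones}
D^rF(x)[u_1\mathbf 1_{S_1},\ldots,u_r\mathbf 1_{S_r}]=|S_1|\cdots|S_r|\;\partial_1\cdots\partial_rF(x)[u_1,\ldots,u_r].
\end{equation}
Thus the mixed derivative is $O(n^{-r})$ wherever each of $x_1,\ldots,x_r$ is repeated $\Omega(n)$ times. The next lemma lets us move towards such configurations.

\begin{lemma}\label{lem:step}
Let $Q$ be a polynomial of degree at most $J$ on $\{0,1\}^m$, where $J\ge1$ and $m\ge8J^2$. There is a point $z$ with at least $m/(8J^2)$ ones and $|Q(z)|\ge|Q(0)|/2$.
\end{lemma}
\begin{proof}
The average of $Q$ over the points with $v$ ones is a polynomial $\bar Q(v)$ of degree at most $J$. Let $\mu\ge|Q(0)|$ be the maximum of $|\bar Q|$ on the real interval $[0,m]$, attained at $v^*$. Markov's inequality for polynomials gives $|\bar Q'|\le2J^2\mu/m$ on this interval. There is an integer $v\in[m/(8J^2),m]$ with $|v-v^*|\le m/(4J^2)$. Then $|\bar Q(v)|\ge\mu/2$, so some point with $v$ ones has $|Q|\ge\mu/2$.
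\end{proof}

\begin{proposition}\label{prop:meanfield}
There is a constant $H$ such that every admissible $F$ satisfies, everywhere on $\cX^n$,
\[
\norm{\partial_1\cdots\partial_rF}\le\exp(Hr^q)\,n^{-r},\qquad 0\le r\le n .
\]
\end{proposition}
\begin{proof}
Let $\beta_r=n^r\max_x\norm{\partial_1\cdots\partial_rF(x)}$, with $\beta_{n+1}=0$. Let $w_r=\exp(Hr^q)$, where $H\ge1$ is chosen below. Fix $r$ maximizing $\beta_r/w_r$. It suffices to show that $\beta_r\le w_r$. Since $\beta_0\le1$, we may assume $r\ge1$. Set
\[
\delta=\frac{w_r}{4r\,w_{r+1}},\qquad J=\Big\lceil r\log\frac1\delta\Big\rceil,\qquad N=\big\lceil e\,4^sR^2J^{s-1}\big\rceil,\qquad K=4r\,(8J^2)^N .
\]
Note that $J\ge r$, and that $r\delta\beta_{r+1}\le\beta_r/4$ by the choice of $r$. We claim that
\begin{equation}\label{e:claim}
\beta_r\le6\,(2^NKR)^r\,(r!)^s .
\end{equation}
For $n<K$ this follows directly from~\eqref{e:gevrey}, so assume $n\ge K$. Choose $x$ and unit vectors $u_1,\ldots,u_r$ attaining $\beta_r$.

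\emph{Step 1: a few copies.} Let $B=\lceil\delta n\rceil$, so that $rB\le n/2$. Choose disjoint sets $S_i\ni i$ of size $B$, and overwrite the slots of $S_i$ with $x_i$. This changes at most $r\delta n$ slots, all outside $[r]$. Each change alters $\partial_1\cdots\partial_rF[u_1,\ldots,u_r]$ by at most $\beta_{r+1}n^{-r-1}$, so the total change is at most $\beta_rn^{-r}/4$. Define a function on $\cX^n$ by
\[
\Lambda=D^rF[u_1\mathbf 1_{S_1},\ldots,u_r\mathbf 1_{S_r}].
\]
By~\eqref{e:clones}, $|\Lambda|\ge\frac12(B/n)^r\beta_r$ at the new configuration. For a displacement of norm at most $1/N$, the Taylor polynomial of $\Lambda$ of degree $J-1$ has error at most
\[
\xi:=\frac{R^{J+r}((J+r)!)^s}{J!\,N^J}\le\Big(\frac{4^sR^2J^{s-1}}{N}\Big)^J(r!)^s\le e^{-J}(r!)^s\le(B/n)^r(r!)^s .
\]
Here we used $(J+r)!\le4^JJ!\,r!$.

\emph{Step 2: many copies.} Among the slots outside $S_1\cup\cdots\cup S_r$ choose $r$ disjoint reservoirs, each of size at least $n/(4r)\ge(8J^2)^N$. We process them one after another. At first all slots of reservoir $i$ are active. In one move we select a subset of the active slots, and advance each selected slot by a $1/N$ fraction of the segment from its original value to $x_i$. Only the selected slots stay active.

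The Taylor polynomial of $\Lambda$ at the current configuration is a polynomial of degree less than $J$ in the indicator vector of the selected subset. By lemma~\ref{lem:step} we can keep at least a $1/(8J^2)$ fraction of the active slots while ensuring
\[
|\Lambda(\text{new})|\ge\tfrac12|\Lambda(\text{old})|-\xi .
\]
The reservoir is large enough to apply the lemma $N$ times. After these $N$ moves, at least $n/K$ of its slots hold the value $x_i$. After all $rN$ moves,
\[
|\Lambda|\ge2^{-rN-1}(B/n)^r\beta_r-2\xi .
\]

\emph{Step 3: symmetry.} At the final configuration, enlarge each $S_i$ by the active slots of reservoir $i$. Applying~\eqref{e:clones} to the enlarged sets gives $|\partial_1\cdots\partial_rF[u_1,\ldots,u_r]|\le(KR/n)^r(r!)^s$. Applying it to the original sets then gives $|\Lambda|\le(B/n)^r(KR)^r(r!)^s$. Comparing the two bounds on $|\Lambda|$ proves~\eqref{e:claim}.

Finally, $\log(1/\delta)\le CHr^{q-1}$, so $J\le CHr^q$. Since $r\le J$ and $1+q\theta=q$, inequality~\eqref{e:claim} yields
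\[
\log\beta_r\le Cr\,J^{s-1}\log(2J)\le Cr\,J^\theta\le CH^\theta r^q ,
\]
with $C$ independent of $H$. As $\theta<1$, the right side is at most $Hr^q$ for a large constant $H$.
\end{proof}

\subsection{From interactions to subgraphs}

We now show that $F(x)$ can be recovered from configurations that contain only boundedly many of the points $x_i$. Such configurations differ from $x$ in almost every slot. We reach them by a random process along which the first order changes cancel. For a map $\tau$ write $x^\tau=(x_{\tau(1)},x_{\tau(2)},\ldots)$.

\begin{proposition}\label{prop:sampling}
For $1\le t\le n$ there is a signed measure $\nu$ on the maps $h:[n]\to[t]$, of total variation at most $2^t$, such that for all admissible $F$ and all $x\in\cX^n$,
\[
\Big|F(x)-\E_\vi\sum_h\nu(h)\,F(x^{\vi\circ h})\Big|\le C\exp\big(-c(\log t)^{1/\theta}\big).
\]
Here $\vi$ is a uniformly random tuple of $t$ distinct slots.
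\end{proposition}
\begin{proof}
For bounded $t$ take $\nu=0$, so assume that $t$ is large. Consider the Moran process: for each ordered pair $i\ne j$, at rate one, slot $j$ is overwritten by the content of slot $i$. Showing only slots $i$ and $j$, its generator acts on a symmetric function by
\[
\cL F=\sum_{i<j}\big[F(x_i,x_i)-F(x_i,x_j)-F(x_j,x_i)+F(x_j,x_j)\big].
\]
The result is again symmetric, and each bracket is a mixed difference in two slots.

Let $\Delta_i$ denote the difference between two arbitrary values of slot $i$. Put $\alpha_p(F)=n^p\sup|\Delta_1\cdots\Delta_pF|$, with $\alpha_p=0$ for $p>n$. Apply $\Delta_1\cdots\Delta_p$ to the bracket of a pair $\{i,j\}$. If the pair is disjoint from $[p]$, we get one mixed difference of order $p+2$. If it meets $[p]$ once, we get two of order $p+1$. If it lies in $[p]$, we get four of order $p$. Counting pairs gives
\[
\alpha_p(\cL F)\le\tfrac12\alpha_{p+2}(F)+2p\,\alpha_{p+1}(F)+2p^2\alpha_p(F)\le2(p+1)^2\max_{j\le p+2}\alpha_j(F).
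\]
Proposition~\ref{prop:meanfield} gives $\alpha_j(F)\le\exp(Hj^q)$. By iteration, $\sup|\cL^rF|\le(8r^2)^r\exp(H(2r)^q)$.

Let $u(\lambda)=e^{\lambda\cL}F(x)$ be the expected value of $F$ at time $\lambda$. Its $r$-th derivative is at most $\sup|\cL^rF|$ in absolute value. Taking the $r$-th finite difference with step $4/t$, we get
\begin{equation}\label{e:extrapolate}
\Big|F(x)-\sum_{j=1}^r(-1)^{j+1}\binom rj\,u(4j/t)\Big|\le(32r^2/t)^r\exp(H(2r)^q).
\end{equation}

At time $\lambda$ the configuration is $x^\tau$, where the random map $\tau$ sends each slot to its ancestor. The law of $\tau$ does not depend on $x$. Traced backwards in time, $m$ ancestral lines become $m-1$ at rate $m(m-1)$. Hence the time $T$ needed to reach $t$ lines satisfies
\[
\E\,e^{t^2T/2}=\prod_{m=t+1}^n\Big(1-\frac{t^2}{2m(m-1)}\Big)^{-1}\le\exp\Big(\sum_{m>t}\frac{t^2}{m(m-1)}\Big)=e^t .
\]
For $\lambda\ge4/t$, the image of $\tau$ therefore has at most $t$ elements, except with probability at most $e^{-t}$. On this event write $\tau=\iota\circ h$, with $h:[n]\to[t]$ and $\iota$ injective.

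Since $u(\lambda)$ is symmetric in $x$, we may replace $x$ by $x^\pi$ for an independent uniform permutation $\pi$. Then $\vi=\pi\circ\iota$ is a uniform tuple of distinct slots, independent of $h$. Thus $u(4j/t)$ is within $e^{-t}$ of $\E_\vi\sum_h\nu_j(h)F(x^{\vi\circ h})$, where $\nu_j$ is a sub-probability measure that does not depend on $F$ or $x$.

Put $\nu=\sum_j(-1)^{j+1}\binom rj\nu_j$ and $r=\lfloor c(\log t)^{1/(q-1)}\rfloor$, with $c$ small. For large $t$ we have $r\le t$, and the right side of~\eqref{e:extrapolate} is at most $t^{-r/4}$. The total error is at most $t^{-r/4}+2^re^{-t}$. This is the stated bound, because $q/(q-1)=1/\theta$.
\end{proof}

Applying proposition~\ref{prop:sampling} to the function~\eqref{e:lift} gives our first main result.

\begin{theorem}\label{thm:upper}
Let $1\le s<2$ and $s-1<\theta<1$. There is $C=C(s,\theta,R,k,l)$ such that for all $n$ and all $0<\eps<1/2$, every $f\in\cG^s_R(n)$ is uniformly within $\eps$ of a network with
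\[
\text{order at most }\exp\big(C(\log\tfrac1\eps)^\theta\big)\qquad\text{and at most }\exp\exp\big(C(\log\tfrac1\eps)^\theta\big)\text{ weights}.
\]
\end{theorem}
\begin{proof}
Choose $t\le\exp(C(\log\frac1\eps)^\theta)$ so that the error in proposition~\ref{prop:sampling} is at most $\eps/2$. Suppose first that $n\ge t+l$. For invariant $f$, evaluate~\eqref{e:lift} with each $x_i$ the point mass at $i$. This gives
\begin{equation}\label{e:kernel}
|f(A)-\E_\vi\,G(A^\vi)|\le\eps/2,\qquad\text{where }G(Z)=\sum_h\nu(h)f(Z^h)\text{ for }Z\in\Omega_t .
\end{equation}
The kernel $G$ does not depend on $A$. It is bounded by $2^t$ and is $2^tR$-Lipschitz in the maximum norm.

For equivariant $f$, fix an output index $\vb\in[n]^l$. In $f(A[x])_\vb$, freeze each slot that occurs in $\vb$ at its own point mass. The result is an admissible function of the remaining slots, so the same argument applies. By equivariance, one kernel serves all $\vb$ with a given equality pattern. Hence $f(A)_\vb$ is within $\eps/2$ of
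\begin{equation}\label{e:average}
\sum_{\vi\in[n]^t}c_\gamma\,G_\gamma\big(A^{(\vb,\vi)}\big),
\end{equation}
where $\gamma$ is the equality pattern of $(\vb,\vi)$. The coefficients $c_\gamma\ge0$ do not depend on $f$ and sum to one over $\vi$. The kernels obey the same bounds as $G$. If $n<t+l$, then $f$ has exactly the form~\eqref{e:average} with $t$ replaced by $n$: average the identity $f(A)_\vb=f(A^\vi)_{\vi^{-1}(\vb)}$ over all bijections $\vi$.

It remains to implement~\eqref{e:average}. The map $A\mapsto(A^{(\vb,\vi)})_{\vb,\vi}$ is an equivariant linear layer of order $t+l$ with $D=(t+l)^k$ channels. Each $G_\gamma$ is within $\eps/2$ of
\[
Z\mapsto\max_{Z'}\big(G_\gamma(Z')-2^tR\,\norm{Z-Z'}_\infty\big),
\]
where $Z'$ runs over a grid of $(C2^t/\eps)^D$ points. This is a ReLU network acting on the channels, of size polynomial in the grid size. The final sum is an equivariant linear layer. Counting all $\bell(2t+2l)$ coefficients for each pair of channels, the logarithm of the number of weights is at most $(2t)^C\log(1/\eps)$.
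\end{proof}

\paragraph{Number of examples.}
The kernels in~\eqref{e:average} range over a compact set of functions that does not depend on $n$. Hence, for $s<2$, the covering numbers of $\cG^s_R(n)$ in the uniform norm are bounded independently of $n$. Minimizing the empirical absolute error over a finite cover therefore learns the class from a number of examples independent of $n$, under any input distribution.

\section{Lower bounds}\label{s:lower}

In this section $k=2$ and $l=0$ unless stated otherwise. We want to place independent bumps around the orbits of many graphs. Summing an ordinary bump over an orbit does not work, since the orbit has many nearby points and the number of overlapping bumps is unbounded. Instead we recover the numbering of the nodes as a smooth function of the input.

Let $d(X,Y)$ be the average of $(X_{ij}-Y_{ij})^2/4$ over all entries, and use the same notation for single rows. It satisfies $d(X,Z)\le2d(X,Y)+2d(Y,Z)$. We call a family $\cA\subset\Omega_n$ of symmetric matrices \emph{$\gamma$-rigid}, for a number $0<\gamma\le1$, if for all distinct $A,B\in\cA$ and all maps $\tau:[n]\to[n]$,
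\[
d(A^\tau,A)\ge\gamma\,\frac{|\{i:\tau(i)\ne i\}|}{n}\qquad\text{and}\qquad d(A^\tau,B)\ge\gamma .
\]
The following families are constructed in appendix~\ref{a:rigid}.

\begin{proposition}\label{prop:rigid}
There are absolute constants $\gamma,c>0$ with the following properties.
\begin{enumerate}
\item For all large $n$ there is a $\gamma$-rigid family of at least $2^{cn^2}$ matrices.
\item For infinitely many $n$ there is a $\gamma$-rigid family of two matrices on which every invariant network of order at most $c\log n$ takes equal values.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:bumps}
Let $\sigma>1$, and let $\cA$ be $\gamma$-rigid with $n\ge2/\gamma$. There are smooth invariant functions $f_A:\Omega_n\to[0,1]$, one for each $A\in\cA$, with disjoint supports and $f_A(A)=1$, such that
\[
\norm{D^jf_A}\le C^j(j!)^{2\sigma}\qquad\text{and}\qquad\norm{D^jf_A}\le(C\log^\sigma n)^j(j!)^\sigma\qquad\text{for all }j.
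\]
The constant $C$ depends only on $\sigma$ and $\gamma$.
\end{proposition}
\begin{proof}
Fix $A\in\cA$. Applying rigidity to a map that moves a single node shows that distinct rows of $A$ are at distance at least $(\gamma-1/n)/2\ge\gamma/4$. Put $\rho=\gamma/100$. Take a smooth $\varphi:\R\to[0,1]$ that equals $1$ on $(-\infty,\rho]$ and $0$ on $[2\rho,\infty)$, with $|\varphi^{(j)}|\le C^j(j!)^\sigma$. Such cutoffs exist for every $\sigma>1$. Choose $\eta>0$ so that $3\sqrt\eta<\rho$ and $\sqrt\eta\,\norm{\varphi'}_\infty^2\le1/2$. For a permutation $\tau$ let
\[
U_\tau=\{X\in\Omega_n:d(X,A^\tau)<\eta\},\qquad U=\textstyle\bigcup_\tau U_\tau .
\]
By rigidity, the sets $U$ belonging to different members of $\cA$ are disjoint.

\emph{Step 1: recovering the numbering.} We describe a soft assignment of the nodes $i$ of $X$ to the nodes $a$ of $A$ by a matrix $P$, with norm $\max_i\sum_a|P_{ia}|$. We identify $\tau$ with the matrix $P_{ia}=\mathbf 1\{a=\tau(i)\}$. Define
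\[
E_{ia}(P,X)=1-\frac1n\sum_{j,b}P_{jb}\Big(1-\frac{(X_{ij}-A_{ab})^2}{4}\Big),\qquad\Phi(P,X)_{ia}=\varphi\big(E_{ia}(P,X)\big).
\]
In particular, $E_{ia}(\tau,X)$ is the distance between the rows $(X_{ij})_j$ and $(A_{a\tau(j)})_j$.

Let $X\in U_\tau$. Call row $i$ \emph{good} if $E_{i\tau(i)}(\tau,X)\le\sqrt\eta$. All but at most $\sqrt\eta\,n$ rows are good. Let $\cP_\tau$ be the set of nonnegative matrices, with row sums at most $1$, that agree with $\tau$ in all but at most $2\sqrt\eta\,n$ rows. For $P\in\cP_\tau$ we have $|E_{ia}(P,X)-E_{ia}(\tau,X)|\le2\sqrt\eta$. This has two consequences:
\begin{enumerate}
\item[(a)] In each row $i$, at most one $a$ has $E_{ia}(P,X)\le3\rho$. Otherwise two rows of $A$ would be at distance at most $16\rho<\gamma/4$.
\item[(b)] If $i$ is good, then $E_{i\tau(i)}(P,X)<\rho$. So row $i$ of $\Phi$ equals row $i$ of $\tau$ in a neighborhood of $(P,X)$.
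\end{enumerate}
Hence $\Phi(\cdot,X)$ maps $\cP_\tau$ into the compact convex subset of matrices that agree with $\tau$ on all good rows. By (a), the derivative $D_P\Phi$ has norm at most $\norm{\varphi'}_\infty$. On directions that vanish on the good rows, its norm is at most $\sqrt\eta\,\norm{\varphi'}_\infty\le1/2$. So $\Phi(\cdot,X)$ is a contraction on that subset, and it has a unique fixed point $P(X)$ in $\cP_\tau$.

The fixed point does not depend on $\tau$. Indeed, suppose that also $X\in U_{\tau'}$. Then $d(A^\tau,A^{\tau'})<4\eta$, so $\tau$ and $\tau'$ differ on at most $4\eta n/\gamma\le\sqrt\eta\,n$ nodes. The fixed point obtained from $\tau'$ thus lies in $\cP_\tau$, and uniqueness applies. Therefore $P(X)$ is well defined on $U$, and renumbering $X$ permutes its rows.

\emph{Step 2: smoothness of the numbering.} By (b), the range of $D_P\Phi$ vanishes on the good rows. Thus $\norm{(D_P\Phi)^2}\le1/2$, and $\norm{(I-D_P\Phi)^{-1}}\le C$. The implicit function theorem gives a smooth branch of fixed points near $X$. By (a) and (b) this branch stays in $\cP_\tau$, so it coincides with $P(\cdot)$.

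The map $E$ is a polynomial of degree three. Its derivatives are bounded by absolute constants, for the maximum norm on its values. By (a), at most one entry in each row of $\Phi$ is not locally zero. Lemma~\ref{lem:comp} therefore gives $\norm{D^j\Phi}\le C^j(j!)^\sigma$ at $(P(X),X)$. By lemmas~\ref{lem:implicit} and~\ref{lem:comp}, bounds of the same form hold for $P(X)$ and for $E_{ia}(X):=E_{ia}(P(X),X)$.

\emph{Step 3: checking that most nodes of $A$ are used.} Let $\zeta=\eta/10$. Let $\omega(v)=\exp(-v^{-1/(\sigma-1)})$ for $v>0$, and $\omega(v)=0$ otherwise. On $U$ define the invariant functions
\[
y_a(X)=\frac{1}{\zeta\,\omega(\zeta)}\sum_i\omega\big(\zeta-E_{ia}(X)\big),\qquad S(X)=\frac1n\sum_a\frac{1}{1+y_a(X)},\qquad f_A=\varphi(\rho S/\zeta).
\]
At $X=A$ we have $P=I$ and $y_a=1/\zeta$ for every $a$, so $f_A(A)=1$.

Suppose $f_A(X)\ne0$. Then $S(X)<2\zeta$, so all but at most $2\zeta n$ nodes $a$ have a row $i$ with $E_{ia}(X)<\zeta$. By (a), such a row of $P(X)$ is the point mass at $a$. Choose one such row for each of these $a$, and extend this matching to a permutation $\tau'$. Then $P(X)$ agrees with $\tau'$ outside at most $2\zeta n$ rows, and $E_{i\tau'(i)}(\tau',X)\le3\zeta$ on the chosen rows. Hence $d(X,A^{\tau'})\le5\zeta=\eta/2$. It follows that $f_A$ extends smoothly by zero outside $U$.

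\emph{Step 4: the derivative bounds.} Fix $X\in U$, and let $m_a$ be the number of rows $i$ with $E_{ia}(X)<\zeta$. By (a), $\sum_am_a\le n$. If $m_a=0$, all derivatives of $y_a$ vanish at $X$. Otherwise lemma~\ref{lem:count} gives, for $j\ge1$,
\[
\norm{D^j(1+y_a)^{-1}}\le\big(C\log^\sigma(em_a)\big)^j(j!)^\sigma .
\]
Using $m_a\le n$, we get $\norm{D^jS}\le(C\log^\sigma n)^j(j!)^\sigma$. Alternatively, the inequality $v^p\le(p/e)^pe^v$ gives $\log^{\sigma j}(em_a)\le m_a\,C^j(j!)^\sigma$. Averaging over $a$ then yields $\norm{D^jS}\le C^j(j!)^{2\sigma}$. Lemma~\ref{lem:comp} transfers both bounds to $f_A$.
\end{proof}

Propositions~\ref{prop:rigid} and~\ref{prop:bumps} together give our second main result.

\begin{theorem}\label{thm:lower}
Let $R>0$, $k\ge2$ and $l\ge0$.
\begin{enumerate}
\item If $s>2$, there are $\eps,c>0$ such that $W(n,\eps)\ge2^{cn^2}$ for all large $n$.
\item If $s>2$, $k=2$ and $l=0$, there are $\eps,c>0$ such that, for infinitely many $n$, some $f\in\cG^s_R(n)$ is at uniform distance at least $\eps$ from every network of order at most $c\log n$.
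\item If $s>1$ and $0<\theta<s-1$, then $\sup_nW(n,\eps)\ge\exp\exp\big((\log\frac1\eps)^\theta\big)$ for all small $\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a $\gamma$-rigid family $\cA$, consider the functions
\begin{equation}\label{e:shatter}
2\eps\sum_{A\in\cA}\pm f_A ,
\end{equation}
with arbitrary signs. If $s>2$, take $1<\sigma<s/2$. The supports are disjoint and $\sup_j(C/R)^j(j!)^{2\sigma-s}$ is finite. So all these functions lie in $\cG^s_R(n)$ for some $\eps>0$ independent of $n$. Claim 2 now follows from the second family in proposition~\ref{prop:rigid}, with opposite signs on its two matrices.

If $s>1$, take $1<\sigma<s$ with $(s-\sigma)/\sigma>\theta$. Since $v^j/j!\le e^v$,
\[
\sup_j\,(C\log^\sigma n/R)^j\,(j!)^{\sigma-s}\le\exp\big(C(\log n)^{\sigma/(s-\sigma)}\big).
\]
So for small $\eps$, the functions~\eqref{e:shatter} lie in $\cG^s_R(n)$ when $n=\lceil\exp((\log\frac1\eps)^\theta)\rceil$.

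For claims 1 and 3, take the first family in proposition~\ref{prop:rigid}, and let $m=|\cA|$. Networks with at most $W=W(n,\eps)$ weights must realize all $2^m$ sign patterns on $\cA$. We count these patterns as in \citet{bartlett}. We use the following form of the bound of \citet{warren}: for $p$ real polynomials of degree at most $W$ in $W$ variables, the set of polynomials that are positive at a point takes at most $(CpW)^W$ values.

The depth, the channel numbers and the orders of our networks are at most $W$. There are thus at most $(W+1)^{2W+1}$ architectures, each with at most $Wn^W$ entries per layer. Once the signs in all earlier layers are fixed on $\cA$, the entries of the next layer are polynomials of degree at most $W$ in the weights. Applying Warren's bound to one layer at a time gives
\[
2^m\le(W+1)^{2W+1}\big(CmW^2n^W\big)^{W^2}.
\]
Since $m\ge2^{cn^2}$, this forces $W\ge2^{c'n^2}$ for some $c'>0$, which proves both claims.

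For general $k\ge2$ and $l$, apply the functions~\eqref{e:shatter} to the matrix $(A_{i,j,\ldots,j})_{ij}$ and copy the result to all output entries. This preserves equivariance and~\eqref{e:gevrey}, and the same count applies.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove~\eqref{e:main1} and~\eqref{e:main2}. For $k=2$ and fixed $\eps$, formula~\eqref{e:average} with $t=n$ approximates every bounded Lipschitz equivariant map with $2^{O(n^2)}$ weights, so the exponent $n^2$ in~\eqref{e:main2} is tight. The obstruction is also not specific to networks. Because the signs in~\eqref{e:shatter} are arbitrary, any learning algorithm needs $2^{\Omega(n^2)}$ examples to reach small constant error under the uniform distribution on $\cA$.

\section{Generalization to graphs of different sizes}

In theorem~\ref{thm:upper} the size of the network is independent of $n$. Its weights may still depend on $n$, since nothing relates the targets at different sizes. Call a sequence of invariant functions $f_n:\Omega_n\to\R$ \emph{consistent} if $f_{mn}(A^\tau)=f_n(A)$ for every $m$-to-one map $\tau:[mn]\to[n]$.

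\begin{corollary}\label{cor:sizes}
Let $1\le s<2$, and let $f_n\in\cG^s_R(n)$ be a consistent sequence. For every $\eps>0$ there are an integer $t$ and a ReLU network $G:\Omega_t\to\R$ such that
\[
\Big|f_n(A)-\frac{1}{n^t}\sum_{\vi\in[n]^t}G(A^\vi)\Big|\le\eps\qquad\text{for all $n$ and all }A\in\Omega_n .
\]
Thus a single invariant network with mean pooling approximates the target on graphs of every size.
\end{corollary}
\begin{proof}
Let $G_p$ be the kernel in~\eqref{e:kernel} for $p!$ nodes. These kernels are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly to some $G_\infty$. Given $A\in\Omega_n$, apply~\eqref{e:kernel} to $A^\tau$, where $\tau:[p!]\to[n]$ has fibers of equal size. As $p\to\infty$, the law of $\tau\circ\vi$ tends to the uniform law on $[n]^t$. The claim therefore holds for $G_\infty$ with error $\eps/2$. Finally, approximate $G_\infty$ within $\eps/2$ as in the proof of theorem~\ref{thm:upper}.
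\end{proof}

\begin{appendices}

\section{Derivative estimates}\label{a:derivatives}

All statements in this appendix concern derivatives at one point, for smooth maps between normed spaces. No constant depends on the dimensions. Fix $\sigma\ge1$ and an arbitrary cutoff $J$, and put
\[
[g]_z=\sum_{j=1}^J\frac{\norm{D^jg}}{(j!)^\sigma}\,z^j .
\]
If $[g]_z\le1$ for every $J$, then $\norm{D^jg}\le z^{-j}(j!)^\sigma$ for all $j\ge1$.

\begin{lemma}\label{lem:comp}
If $\norm{D^p\Phi}\le b_p(p!)^\sigma$ for all $p\ge1$, then $[\Phi\circ g]_z\le\sum_{p\ge1}b_p[g]_z^p$. In particular, suppose that $b_p=R_1^p$ with $R_1\ge1$, and that $\norm{D^jg}\le R_2^j(j!)^\sigma$ for $j\ge1$. Then $\norm{D^j(\Phi\circ g)}\le(4R_1R_2)^j(j!)^\sigma$ for $j\ge1$.
\end{lemma}
\begin{proof}
Fa\`a di Bruno's formula gives
\[
\frac{\norm{D^j(\Phi\circ g)}}{j!}\le\sum_{p\ge1}\frac{\norm{D^p\Phi}}{p!}\sum_{\substack{j_1+\cdots+j_p=j\\ j_i\ge1}}\ \prod_{i=1}^p\frac{\norm{D^{j_i}g}}{j_i!}.
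\]
A multinomial coefficient with $p$ positive parts is at least $p!$, so $j!\ge p!\,j_1!\cdots j_p!$. Divide by $(j!)^{\sigma-1}$, multiply by $z^j$ and sum over $j$. For the second claim take $z=1/(4R_1R_2)$, for which $[g]_z\le1/(2R_1)$.
\end{proof}

\begin{lemma}\label{lem:implicit}
Let $P(X)$ be a smooth solution of $P=\Phi(P,X)$. Suppose that $\norm{D^j\Phi}\le C_0^j(j!)^\sigma$ for $j\ge1$ and $\norm{(I-D_P\Phi)^{-1}}\le C_0$, where $C_0\ge1$. Then $\norm{D^jP}\le C^j(j!)^\sigma$ for $j\ge1$, with $C$ depending only on $C_0$.
\end{lemma}
\begin{proof}
Expand $D^j\big(\Phi(P(X),X)\big)$ by Fa\`a di Bruno's formula. The term with $p=1$ is $D_P\Phi\cdot D^jP$, plus $D_X\Phi$ when $j=1$. Move $D_P\Phi\cdot D^jP$ to the left side, invert $I-D_P\Phi$, and sum as in lemma~\ref{lem:comp}. For $v=[P]_z+z$ we obtain
\[
v\le(1+C_0^2)z+C_0\sum_{p\ge2}(C_0v)^p .
\]
Whenever $v\le v_0:=1/(4C_0^3)$, the last term is at most $v/2$, so $v\le2(1+C_0^2)z$. Now $v$ is continuous in $z$ and vanishes at $z=0$. It therefore stays below $v_0$ up to $z=v_0/(4(1+C_0^2))$, for every $J$.
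\end{proof}

\begin{lemma}\label{lem:count}
Let $\sigma>1$, and let $\omega$ be as in the proof of proposition~\ref{prop:bumps}. Let $y=K\sum_i\omega(v_i)$ be a finite sum, where $K\ge1$, $v_i\le1$ and $\norm{D^jv_i}\le C_0^j(j!)^\sigma$ for $j\ge1$. Suppose that exactly $m\ge1$ of the $v_i$ are positive at the given point. Then
\[
\norm{D^j(1+y)^{-1}}\le\big(C\log^\sigma(em)\big)^j(j!)^\sigma\qquad\text{for }j\ge1,
\]
with $C$ depending only on $\sigma,K,C_0$.
\end{lemma}
\begin{proof}
Put $\lambda=\log(em)$. We first show that for $0<v\le1$ and $j\ge1$,
\begin{equation}\label{e:omega}
|\omega^{(j)}(v)|\le\big(\omega(v)+1/m\big)(C\lambda^\sigma)^j(j!)^\sigma .
\end{equation}
Let $L=v^{-1/(\sigma-1)}\ge1$, so that $\omega(v)=e^{-L}$. On the complex disc about $v$ of radius $cv/L=cL^{-\sigma}$ we have $|\omega|\le e\,\omega(v)$. If $L\le4\lambda$, Cauchy's estimate on this disc gives~\eqref{e:omega}. If $L>4\lambda$, use the disc of radius $cv=cL^{1-\sigma}$, on which $|\omega|\le e^{-L/2}\le e^{-L/4}/m$. Then
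\[
|\omega^{(j)}(v)|\le\frac{j!}{m}\,c^{-j}e^{-L/4}L^{(\sigma-1)j}\le\frac{C^j(j!)^\sigma}{m}.
\]

The terms with $v_i\le0$ contribute nothing to the derivatives of $y$. Take $z=c\lambda^{-\sigma}$ with $c$ small. By~\eqref{e:omega} and lemma~\ref{lem:comp}, each of the other $m$ terms satisfies $[\omega\circ v_i]_z\le(\omega(v_i)+1/m)/(2K)$. Hence $[y]_z\le(1+y)/2$. The $p$-th derivative of $(1+y)^{-1}$ with respect to $y$ has absolute value $p!\,(1+y)^{-p-1}$. So lemma~\ref{lem:comp} gives $[(1+y)^{-1}]_z\le\sum_{p\ge1}2^{-p}=1$.
\end{proof}

\section{Rigid families}\label{a:rigid}

We prove proposition~\ref{prop:rigid}. We use Hoeffding's inequality in the following form: among $m$ independent fair bits, fewer than $m/4$ are ones with probability at most $e^{-m/8}$. A \emph{pair} is a set of two distinct elements.

\paragraph{A large family.}
Let $r$ be a uniformly random symmetric $M\times M$ sign matrix. We claim that the following holds with probability tending to one.
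\begin{enumerate}
\item[(i)] For every $p$ and every map $\tau:[M]\to[M]$ that moves $p$ points, $r_{\tau(u)\tau(v)}\ne r_{uv}$ for at least $p(M-2)/16$ pairs $\{u,v\}$.
\end{enumerate}
Fix $\tau$ with $p\ge1$. At least $p(M-1)/2$ pairs contain a moved point, and at most $p/2$ of them are mapped onto themselves. Draw an arrow from each of the others to its image, which may be a singleton. Every component of this graph has at most one cycle, and a cycle has at least two arrows. So the graph contains a forest with at least $p(M-2)/4$ arrows. The products of the two entries of $r$ joined by these arrows are independent fair signs. Thus (i) fails for $\tau$ with probability at most $e^{-p(M-2)/32}$. At most $M^{2p}$ maps move $p$ points, and the union bound proves (i).

Take $M=n$ large. Property (i) gives the first rigidity condition with $\gamma=1/10$. For two independent random sign matrices $A,B$, the probability that $d(A^\tau,B)<1/10$ for some $\tau$ is at most $n^ne^{-n(n-1)/16}$. Draw $2\lceil2^{cn^2}\rceil$ independent matrices, with $c$ small. With probability tending to one, every two of them satisfy the second rigidity condition, and at least half of them satisfy (i). This proves claim 1.

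\paragraph{Two indistinguishable matrices.}
Let $M$ be large and $h=\lfloor M/100\rfloor$. The nodes are the elements $(u,a)\in[M]\times\mathbb F_2^h$, and we call $u$ the \emph{class} of the node. Thus $n=M2^h$ and $M=\Theta(\log n)$. Choose $r$ as above. Independently choose uniform vectors $g_{uv}\in\mathbb F_2^h$ for all ordered $u\ne v$, and uniform bits $z_{uv}=z_{vu}$. For $a=(a_u)_{u\in[M]}$ write
\[
\chi_{uv}(a)=\ip{a_u,g_{uv}}+\ip{a_v,g_{vu}}\in\mathbb F_2 .
\]
For a small absolute constant $\kappa>0$, with probability tending to one, (i) and the following properties hold.
\begin{enumerate}
\item[(ii)] If $p$ of the vectors $a_u$ are nonzero, then $\chi_{uv}(a)=1$ for at least $p(M-1)/8$ pairs.
\item[(iii)] For every $a$, we have $\chi_{uv}(a)\ne z_{uv}$ for at least $M(M-1)/8$ pairs.
\item[(iv)] For every $u$, any collection of at most $\kappa M$ of the vectors $g_{uv}$ is linearly independent.
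\end{enumerate}
Indeed, for fixed $a$, the bits $\chi_{uv}(a)$ on pairs that meet the support of $a$ are independent and fair. The three failure probabilities are at most
\[
\sum_{p\ge1}(M2^h)^pe^{-p(M-1)/16},\qquad2^{hM}e^{-M(M-1)/16},\qquad M2^{-h}\sum_{j\le\kappa M}\binom Mj .
\]
Fix such a choice. For $w\in\{0,z\}$, let $A_w$ be zero within each class, and set
\[
A_w\big((u,a),(v,b)\big)=\tfrac23r_{uv}+\tfrac13(-1)^{w_{uv}+\ip{a,g_{uv}}+\ip{b,g_{vu}}}\qquad\text{for }u\ne v .
\]

We first check that $\{A_0,A_z\}$ is rigid. Let $\tau$ be any map on the nodes. Choose a uniformly random representative $(u,a_u)$ of each class, independently. Let $p_1$ be the number of representatives that $\tau$ sends to another class, and put $c_u=0$ for those. For the others write $\tau(u,a_u)=(u,a_u+c_u)$, and let $p_2$ be the number with $c_u\ne0$.

Let $Z$ be the number of pairs of representatives on which $A_w^\tau$ and $A_{w'}$ differ. By (i), $Z\ge p_1(M-2)/16$. If both representatives stay in their classes, the entries differ exactly when $\chi_{uv}(c)\ne w_{uv}+w'_{uv}$. So (ii) and (iii) give
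\[
Z\ge p_2(M-1)/8-p_1M\quad\text{if }w=w',\qquad Z\ge M(M-1)/8-p_1M\quad\text{if }w\ne w' .
\]
Together these bounds give $Z=\Omega((p_1+p_2)M)$ in the first case and $Z=\Omega(M^2)$ in the second. Unequal entries differ by at least $1/3$, so $d(A_w^\tau,A_{w'})=\Omega(\E Z/M^2)$. Also, $\E(p_1+p_2)/M$ is the fraction of nodes moved by $\tau$. This proves rigidity with an absolute constant.

Finally, we show that networks of order at most $\kappa M$ do not separate $A_0$ from $A_z$. Call the tuples $((u_j,a_j))_j$ and $((u_j,a_j+c_{u_j}))_j$ \emph{matched} if the vectors $c_u$ satisfy $\chi_{uv}(c)=z_{uv}$ for all distinct classes $u,v$ that occur in them. Say that two tensors \emph{agree} if the first on any tuple equals the second on every tuple matched to it. Then $A_0$ and $A_z$ agree.

Agreement is preserved by entrywise maps and linear combinations, and by permuting, identifying or broadcasting indices. Matched tuples have the same equality pattern, so agreement is also preserved by adding biases and by masking with equality constraints. For tensors of order at most $\kappa M$, it is preserved by summing over one index. To see this, fix matched tuples for the other indices. By (iv), each class $v$ that does not occur in them has a vector $c_v$ compatible with the vectors of the classes that do occur. The map $(v,b)\mapsto(v,b+c_v)$ is then a bijection of the nodes that pairs up equal terms of the two sums.

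By inclusion--exclusion, the equality pattern basis of \citet{maron19a} spans the same space as the indicators that impose only equalities between indices. The layer given by such an indicator extracts a diagonal, sums over some indices, broadcasts, and masks. None of these steps exceeds the order of the input or output. Hence all hidden tensors of the network agree on the two inputs, and its scalar outputs are equal. This proves claim 2. \qed

\end{appendices}
\end{document}
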